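# Sharp Limits on Aggregation in Tensor Decomposition based Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tensor decomposition based personalized federated learning (TDPFed), clients upload convolution kernels of CP rank $R$, and the server returns one kernel of the same rank. We determine how well this can be done in the worst case, for real kernels of any fixed filter width $d\ge2$. For $K$ independent unbiased uploads of a rank-$R$ kernel with variance $\sigma^2$, exact aggregation has mean squared error at most $4\sigma^2/K$. Unless NP = RP, no polynomial-time rule guarantees even $0.99\sigma^2$, although copying one client gives $\sigma^2$. For nonnegative, smooth, strongly convex losses with known rank-$R$ minimizers and arbitrarily many clients, the approximation threshold of the TDPFed objective is exactly $1+\kappa$ unless P = NP. Here $\kappa$ is the condition number of the Moreau envelopes. For squared losses and one round of near-optimal uploads, the best deterministic ratio is $3+2\sqrt2$, unconditionally. All three lower bounds follow from one theorem that embeds Boolean constraints into the geometry of rank-$R$ kernels.

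## I. Introduction

Federated learning benefits from many clients because averaging reduces their noise [1]. Compression complicates this step, since an average of low-rank models usually has higher rank. The TDPFed framework of Wang et al. [2] combines the Moreau-envelope objective of pFedMe [3] with CP-decomposed layers [4]. Its server either averages the factor matrices (AFM), or averages the composed tensors and decomposes the result again (ACT).

Wang et al. state a bound on the gradient with respect to the factors and describe it as a linear speedup. Such a bound does not control the quality of the model, because the all-zero factors are stationary. Their experiments also show that the rule matters. AFM and ACT are close on a fully connected network, but differ by about 14 to 16 percentage points on a convolutional one. It is natural to seek an efficient rule whose model provably improves with the number of clients.

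We show that no such worst-case guarantee is possible for convolutional layers when the output rank stays at $R$, unless NP = RP. The following results hold over the reals for every fixed filter width $d\ge2$, including the width $d=3$ used in [2].

1) We construct kernels near which the rank-$R$ set, projected onto a few entries, reproduces a prescribed linear image of the solutions of a Boolean formula. The error is inverse polynomial and the factors are polynomially bounded (Theorem 1).

2) Given two rank-$R$ kernels whose midpoint also has rank at most $R$, it is NP-hard to find a rank-$R$ kernel noticeably closer to the midpoint than they are. Thus an efficient rule cannot guarantee even an inverse-polynomial reduction of variance (Theorem 2).

3) For nonnegative, smooth, strongly convex losses with known rank-$R$ minimizers, copying the best client gives approximation ratio $1+\kappa$. Any smaller constant is NP-hard for sufficiently many clients. For squared losses the threshold is $2$, already with two clients (Theorem 3).

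4) For squared losses with arbitrary minimizers, one round of exact ACT on near-optimal uploads has ratio tending to $3+2\sqrt2$. No deterministic rule does better (Theorem 4).

Section II discusses earlier work, and Section III fixes the model. Section IV gives the construction and Section V the results. The proofs are in the Appendix.

## II. Related Works

Håstad [5] and Hillar and Lim [6] proved that tensor rank is NP-hard. Schaefer and Štefankovič [7] and Shitov [8] showed that it is as hard as the existential theory of the ground field. The former also obtained a universality theorem for certain spaces of decompositions, up to stable equivalence. Song, Woodruff and Zhong [9] gave relative-error algorithms that enlarge the rank or take time exponential in it. Under the Exponential Time Hypothesis, they also proved hardness for a certain constant-factor enlargement of the rank.

These are the closest earlier hardness results, and they do not settle aggregation. The server is given decompositions of kernels surrounding its target, and its error is compared with their spread. A tight reduction must keep every rank-$R$ kernel almost as far from the target as the given ones. This includes kernels with arbitrarily large factors [10]. Our reduction does so with only two large modes.

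Recent federated lower bounds concern statistical rates for Tucker regression [11] and one-round progress with low-rank matrix updates [12]. The tight bounds in [13] concern particular Tucker algorithms.

Several of our ingredients are borrowed. Decomposing a tensor through the roots of a binary form is Sylvester's method (see [14]), and we use Laguerre's classical inequality. Löfberg [15] and Liu [16] pack cubic gadgets into one affine polynomial family to prove hardness of Hurwitz stabilization. Our gadgets play a similar role for real-rootedness. Large weights enforce constraints in weighted low-rank approximation [17]; we absorb such weights into the factors, as in tensor degenerations. The factor $2$ for copying an input is standard in clustering [18]. Theorem 4(b) uses the two-candidate argument from metric distortion [19].

## III. Preliminaries & System Model

### A. Preliminaries

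A kernel is a tensor in $\mathbb R^{d\times d\times I_S\times I_T}$ with the Frobenius norm. Let $\mathcal X_R$ be the set of kernels

$$[\![\mathbf A^{(1)},\dots,\mathbf A^{(4)}]\!]=\sum_{r=1}^R a_r^{(1)}\circ a_r^{(2)}\circ a_r^{(3)}\circ a_r^{(4)} .$$

We call its members rank-$R$ kernels. Algorithms read and write rational numbers in binary. The width $d$ is fixed, while $I_S,I_T,R$ belong to the input.

Let $H_j$ be the space of real binary forms of degree $j$, viewed as functions of $t$ through $(\cos t,\sin t)$. It has dimension $j+1$, and we put $\|f\|^2=\frac1\pi\int_0^\pi f^2$. A form is *split* if it is a product of $j$ elements of $H_1$. Write $\ell_\tau(t)=\sin(t-\tau)$.

### B. System Model

There are $K$ clients, with losses $f_k$ and positive weights $\pi_k$ summing to one. As a function of the composed kernel, the TDPFed objective is

$$F(W)=\sum_k\pi_kF_k(W),\qquad F_k(W)=\min_\theta\Big\{f_k(\theta)+\frac\lambda2\|\theta-W\|^2\Big\}.$$

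Put $\hat F=\inf_{\mathcal X_R}F$. An *aggregation rule* receives the factors of $W_1,\dots,W_K\in\mathcal X_R$ and returns the factors of some $\hat W\in\mathcal X_R$.

Our benchmark is *exact ACT*, which takes a point of the closure of $\mathcal X_R$ nearest to $\sum_k\pi_kW_k$. The closure is needed because best approximations may not exist [10]. Rank-$R$ kernels approach this point arbitrarily well. For $d=1$, exact ACT is the truncated singular value decomposition.

## IV. Proposed Kernel Construction

The input consists of a 3-CNF formula $\varphi$ in variables $y\in\{\pm1\}^n$, an integer matrix $C\in\mathbb Z^{m\times n}$, and an integer $\nu\ge10$. We require that $\nu$ bound $m$, $n$, the number of clauses and all $|C_{ij}|$. The value $1$ means true. The set to be embedded is

$$Z=\{Cy: y\text{ satisfies }\varphi\}.$$

We write $O^*(x)$ for a quantity of norm at most $\nu^cx$, with $c$ an absolute constant. The parameters $\delta$ and $\eta$ below are sufficiently large negative integer powers of $\nu$. They are chosen in that order, with absolute exponents.

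### A. Boolean Constraints

Put $\omega=\nu^{-5}$ and $u=(u_0,\dots,u_n)$. List the following pairs $(\alpha_i,\beta_i)$ of linear forms in $u$:

- the pair $(u_0,\ u_0)$;
- for each $j\ge1$, the pair $(u_j-(1-\omega)u_0,\ u_j+(1-\omega)u_0)$;
- for each $j\ge1$, the pair $((1+\omega)u_0-u_j,\ (1+\omega)u_0+u_j)$;
- for each clause with literals $\pm y_a,\pm y_b,\pm y_c$, the pair $(2u_0\pm u_a\pm u_b\pm u_c,\ u_0)$.

Repeat the first pair if necessary to make their number $M$ odd, and set $R=3M$. If $y$ satisfies $\varphi$, then at $u=(1,y)$,

$$\alpha_i\beta_i>0,\qquad \omega\le|\alpha_i|,|\beta_i|\le5. \tag{1}$$

The first two kinds of pairs also give, for every $u$,

$$u=O^*(\max_i|\alpha_i(u)|). \tag{2}$$

### B. Interpolation

Take nodes $t_1,\dots,t_M$ from Lemma 1 below. For $f\in H_R$, let

$$\mathcal Jf=\big(f(0);\ (f(t_i),f'(t_i),f''(t_i)/2)_{i\le M}\big).$$

Define

$$Gu=\mathcal J^{-1}\big(u_0;\ (-\delta^4\alpha_i(u),\,0,\,\delta\beta_i(u))_{i\le M}\big),\qquad f_y=G(1,y). \tag{3}$$

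By (2), $G$ is injective and its pseudoinverse $U$ has norm $O^*(1)$. Let $U'f$ be the last $n$ coordinates of $Uf$, and put

$$Qf=(CU'f,\ f-GUf)\in\mathbb R^m\times H_R .$$

We identify the target with $\mathbb R^{I_S}$, where $I_S=m+R+1$, using the basis $\cos kt,\sin kt$ for odd $k\le R$. These functions are orthogonal and have equal norms, so $G,U,Q$ are rational matrices computable in polynomial time. Note that $f_y(0)=1$ and $Qf_y=(Cy,0)$.

### C. Tensorized Convolutional Layer

Let $p_1=\cos t$, $p_2=\sin t$, and $p_a=0$ for $2<a\le d$. Set $I_T=R-1$. Take the basis $g_1,\dots,g_{I_T}$ of $H_{R-2}$ consisting of $g_1=\cos t$, the functions $\cos kt-\cos t$ for odd $3\le k\le R-2$, and $\sin kt$ for odd $1\le k\le R-2$. For $\zeta\in\mathbb R^{I_S}$, define

$$q_\zeta(f)=f(0)\zeta-Qf,\qquad V(\zeta)_{a,b,s,j}=q_\zeta(p_ap_bg_j)_s .$$

Among these products, only $p_1p_1g_1$ is nonzero at $t=0$. Hence

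$$V(\zeta)=V(0)+e_1\circ e_1\circ\zeta\circ e_1. \tag{4}$$

For $z\in\mathbb R^m$, let $Ez=e_1\circ e_1\circ(z,0)\circ e_1$. The map $E$ is an isometry, and $E^\top$ reads the entries $(1,1,s,1)$ with $s\le m$.

Finally, put $\Lambda=\nu/\eta$. Let $\mathcal L$ multiply by $\Lambda$ every coordinate except the first in modes 1, 2 and 4, and every coordinate after the first $m$ in mode 3. Then $\mathcal L$ preserves rank. It fixes the $m$ entries read by $E^\top$ and multiplies every other entry by at least $\Lambda$. Set $W_0=\mathcal LV(0)$.

## V. Lower Bound Analysis

We consider three settings, each with its own assumption.

**Assumption 1** (Unbiased uploads). The uploads are equally weighted, independent and identically distributed. Their mean $W^*$ lies in $\mathcal X_R$, and $\mathbb E\|W_k-W^*\|^2=\sigma^2$.

**Assumption 2** (Tensorized client optima). Each $f_k$ is nonnegative, $\mu$-strongly convex and $L$-smooth. Its minimizer $W_k$ lies in $\mathcal X_R$, and the client knows factors for it. Put

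$$\kappa=\frac{L(\lambda+\mu)}{\mu(\lambda+L)}.$$

**Assumption 3** (Near-optimal uploads). We have $f_k(\theta)=\frac12\|\theta-\Theta_k\|^2$ for arbitrary kernels $\Theta_k$. Each upload $W_k\in\mathcal X_R$ satisfies $\|W_k-\Theta_k\|\le(1+\varepsilon)\operatorname{dist}(\Theta_k,\mathcal X_R)$.

The next four lemmas concern only the construction. Their proofs are in Appendices B–E.

**Lemma 1.** In time $\mathrm{poly}(\nu)$ one can find nodes $t_i$, with rational sines and cosines, such that:

- $|t_i-(i-\frac12)\pi/M|\le1/M$;
- $\|\mathcal J^{-1}\|=O^*(1)$;
- the form $D=\mathcal J^{-1}(1;0,\dots,0)$ satisfies $|D'''(t_i)|\ge6$ for all $i$.

**Lemma 2.** Let $y$ satisfy $\varphi$. Suppose $f\in H_R$ has $f(0)=1$ and $\|f-f_y\|\le\delta^5$. Then $f$ has $R$ distinct zeros in $(0,\pi)$, each within $10\delta$ of a node. Moreover, $V(Qf)$ has rank-$R$ factors with entries $O^*(1)$. If the zeros have rational sines and cosines, the factors are rational and computable from them in polynomial time.

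**Lemma 3.** Let $\|z\|\le\nu$. If some rank-$R$ kernel is within $\eta$ of $V((z,0))$, there is a split $f\in H_R$ with $\|f\|=1$ and $q_{(z,0)}(f)=O^*(\eta)$.

**Lemma 4.** If $\|z\|\le\nu$ and such an $f$ exists, then $z$ is within $1/\nu$ of a point of $Z$.

The theorems are proved in Appendices F–I.

**Theorem 1** (Embedding). Fix $d\ge2$. The rational kernel $W_0$ is computable in time $\mathrm{poly}(\nu)$, and $R$ depends only on $\varphi$.

(a) If $W\in\mathcal X_R$ and $\|W-W_0\|\le\nu$, then $E^\top(W-W_0)$ is within $1/\nu$ of a point of $Z$.

(b) We have $W_0+EZ\subset\mathcal X_R$. Given a satisfying assignment $y$, one can compute in time $\mathrm{poly}(\nu)$ rational rank-$R$ factors, with entries $O^*(1)$, of a kernel $W_y$ within $1/\nu$ of $W_0+ECy$.

(c) If $y^1,\dots,y^K$ satisfy $\varphi$ and $\frac1K\sum_kCy^k\in Z$, then $\frac1K\sum_kW_{y^k}\in\mathcal X_R$.

**Theorem 2** (No efficient speedup). Fix integers $d\ge2$ and $c\ge1$.

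(a) Under Assumption 1, copying one upload has mean squared error $\sigma^2$. Exact ACT has mean squared error at most $4\sigma^2/K$.

(b) Given factors of $W_+,W_-\in\mathcal X_R$, put $W^*=(W_++W_-)/2$ and $\sigma=\|W_+-W_-\|/2$. It is NP-hard to distinguish between the following cases:

- $W^*\in\mathcal X_R$;
- every $W\in\mathcal X_R$ satisfies $\|W-W^*\|^2\ge(1-R^{-c})\sigma^2$.

This holds with $I_S=R+2$, $I_T=R-1$, $\sigma\ge1$, and input factor entries bounded by $\mathrm{poly}(R)$.

(c) Unless NP = RP, no randomized polynomial-time rule guarantees

$$\mathbb E\|\hat W-W^*\|^2\le(1-R^{-c})\sigma^2$$

under Assumption 1, even if it may request polynomially many uploads.

**Theorem 3** (Approximation threshold). Fix $d\ge2$ and rational $\lambda>0$ and $0<\mu\le L$. Let Assumption 2 hold.

(a) We have $\min_kF(W_k)\le\sum_k\pi_kF(W_k)\le(1+\kappa)\hat F$.

(b) For every power of two $K\ge2$ and every $\varepsilon>0$, it is NP-hard to find factors of a kernel $\hat W\in\mathcal X_R$ with

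$$F(\hat W)\le\Big(1+\kappa-\frac{\kappa-1}{K-1}-\varepsilon\Big)\hat F .$$

This holds for equal weights and explicitly given quadratic losses.

**Theorem 4** (One round). Fix $d\ge2$ and $\varepsilon>0$, and let Assumption 3 hold.

(a) Exact ACT satisfies $F(\hat W)\le(3+2\sqrt2)(1+\varepsilon)^2\hat F$.

(b) For every deterministic rule that sees only the uploads, there is a two-client instance with $\hat F>0$ and $F(\hat W)\ge(3+2\sqrt2-\varepsilon)\hat F$.

**Remark 1.** Theorem 2 locates the boundary in the filter width exactly, since for $d=1$ the singular value decomposition attains $4\sigma^2/K$. Theorem 3(b) covers any number of communication rounds with polynomial total work, because one machine can simulate the protocol.

**Remark 2.** These are worst-case results, and they use the requirement of TDPFed that the output keep rank $R$. By (4), rank $R+1$ represents the midpoint in Theorem 2 exactly. The results do not rule out bounds on factor gradients, or a speedup under additional assumptions that keep the uploaded factors close together.

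## VI. Conclusion

For real convolution kernels of width at least two, averaging at fixed CP rank is statistically useful but computationally hard. In the settings of Theorems 2 and 3, copying one client is essentially the best polynomial-time strategy in the worst case. Stronger guarantees for TDPFed must therefore restrict the clients further or allow a larger output rank. The optimal efficient trade-off at larger output rank is not determined here.

## Appendix

### A. Some Useful Results

**Proposition 1.**

(i) Evaluation at any point has norm $\sqrt{j+1}$ on $H_j$, and $\|f'\|\le j\|f\|$ for $f\in H_j$.

(ii) Multiplication by $\ell_\tau$ maps $H_j$ onto $\{h\in H_{j+1}:h(\tau)=0\}$, and $\|g\|\le2(j+1)\|\ell_\tau g\|$.

(iii) (Laguerre's inequality.) A split form satisfies $ff''\le(f')^2$ everywhere.

*Proof.* The functions $e^{\mathrm ikt}$, for $k=-j,-j+2,\dots,j$, form an orthonormal basis of the complexification of $H_j$. This gives (i).

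For (ii), shift so that $\tau=0$. The Fourier coefficients of $h=g\sin t$ satisfy $2\mathrm i\,h_k=g_{k-1}-g_{k+1}$. Thus $g_k=2\mathrm i\sum_{l>k}h_l$, so $|g_k|\le2\sqrt{j+1}\,\|h\|$. This proves the inequality, and the range follows by counting dimensions.

For (iii), a nonzero split form is $f=c\prod_r\ell_{\tau_r}$. Away from its zeros, $(\log|f|)''=-\sum_r\ell_{\tau_r}^{-2}\le0$. The inequality extends to the zeros by continuity. ∎

### B. Proof of Lemma 1

First use the exact nodes $t_i=(i-\frac12)\pi/M$. For $j=1,2,3$, put

$$\phi_{i,j}(t)=\cos^3(Mt)\cot^j(t-t_i)\in H_R .$$

Since $|\cos Mt|=|\sin M(t-t_i)|\le M|\sin(t-t_i)|$, we have $|\phi_{i,j}|\le M^3$. The form $\phi_{i,j}$ vanishes to order at least three at every other node. At $t_i$, its leading term is $\pm M^3(t-t_i)^{3-j}$. Also, $\mathcal J(\cos^3Mt)=(1;0,\dots,0)$.

Consider the matrix of $\mathcal J$ on these $R+1$ forms. It has a diagonal block $1$ and $M$ triangular $3\times3$ diagonal blocks with diagonal entries $\pm M^3$. Its only other nonzero entries lie in the first row. All entries are $O^*(1)$ by Proposition 1(i). Therefore $\|\mathcal J^{-1}\|=O^*(1)$. Here $D=\cos^3Mt$ and $|D'''(t_i)|=6M^3$, with $M\ge3$.

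Moving the nodes by a sufficiently small $\xi=\nu^{-c}$ changes $\mathcal J$, its inverse and $D'''(t_i)$ by $O^*(\xi)$. Rational approximations to $\tan(t_i/2)$ now give the required nodes. ∎

### C. Proof of Lemma 2

While we locate the zeros, the constants in $O^*$ are independent of $\delta$. Put $d_i=D'''(t_i)/6$, so $1\le|d_i|=O^*(1)$. Evaluate $\alpha_i,\beta_i$ at $(1,y)$. Lemma 1 and (3) give $f_y-D=O^*(\delta)$. By Taylor's theorem, for $|x|\le10$,

$$
\begin{aligned}
f(t_i+\delta x)&=\delta^3(d_ix^3+\beta_ix^2)+O^*(\delta^4),\\
f(t_i)&=-\delta^4\alpha_i+O^*(\delta^5),\\
f'''(t_i+\delta x)&=6d_i+O^*(\delta).
\end{aligned}
$$

To count zeros near $t_i$, we may change the sign of $f$ and reflect $x$. By (1), we may thus assume $\alpha_i,\beta_i,d_i>0$.

Put $x_0=\omega/(2d_i)$. The cubic $d_ix^3+\beta_ix^2$ is at most $-500$ at $x=-10$, and at least $x_0^2\omega/2$ at $x=\pm x_0$. For small $\delta$, the values of $f$ at the four points $x=-10,-x_0,0,x_0$ therefore have signs $-,+,-,+$ and absolute values at least $\delta^5$.

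This gives three zeros near each node, hence $R$ distinct zeros $\tau_r$ in $(0,\pi)$. Since $f'=O^*(1)$, they lie at least $\delta^6$ from the test points, and hence from one another. If $\tau,\tau',\tau''$ are the zeros near one node, the interpolation remainder formula gives

$$|f'(\tau)|=\tfrac16|f'''(\xi)|\,|\tau-\tau'|\,|\tau-\tau''|\ge\tfrac12\delta^{12}$$

for some $\xi$ between them. We now fix $\delta$.

Put $P_r(t)=f(t)\cot(t-\tau_r)/f'(\tau_r)$. By Proposition 1(ii), $P_r$ lies in $H_R$ and has norm $O^*(1)$. It equals one at $\tau_r$ and vanishes at the other zeros. For every $g\in H_R$, the form $g-\sum_rg(\tau_r)P_r$ vanishes at all $R$ zeros, so it is a multiple of $f$. Since $q_{Qf}(f)=0$,

$$V(Qf)_{a,b,s,j}=\sum_{r=1}^Rp_a(\tau_r)\,p_b(\tau_r)\,q_{Qf}(P_r)_s\,g_j(\tau_r).$$

These factors have entries $O^*(1)$. Finally,

$$f(t)=\prod_r\frac{\sin(t-\tau_r)}{\sin(-\tau_r)}, \tag{5}$$

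which proves the assertions about rationality and computation. ∎

### D. Proof of Lemma 3

Write $q=q_{(z,0)}$, so $\|q\|=O^*(1)$. Restrict the nearby kernel to the indices $a,b\le2$. It defines a trilinear map on $H_1\times H_1\times H_{R-2}$,

$$\hat V(p,\tilde p,g)=\sum_{r=1}^Ra_r(p)\,b_r(\tilde p)\,w_r(g)\,v_r ,$$

where $a_r,b_r,w_r$ are linear functionals. This map is within $O^*(\eta)$ of $(p,\tilde p,g)\mapsto q(p\tilde pg)$. We assume no bound on its individual terms.

*Step 1: the map $\Phi h=(q(p_1h),q(p_2h))$ on $H_{R-1}$ has a left inverse $\Psi$ of norm $O^*(1)$.*

Put $\epsilon=\|\Phi h\|$. The second component of $q$ gives $p_ah=Gu^a+O^*(\epsilon)$, where $u^a=U(p_ah)$ and $a=1,2$. By (3), $(p_ah)'(t_i)=O^*(\epsilon)$. The identity

$$((p_1h)')^2+((p_2h)')^2=h^2+(h')^2$$

gives $h(t_i)=O^*(\epsilon)$. Then (3) gives $\alpha_i(u^a)=O^*(\epsilon)$ for all $i$, and (2) gives $u^a=O^*(\epsilon)$. Hence $p_1h$ and $p_2h$ are $O^*(\epsilon)$, and so is $h$.

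*Step 2: isolate one term.*

Put $h_r=\Psi(a_r(p_1)v_r,\,a_r(p_2)v_r)$ and

$$B(\tilde p\otimes g)=\Psi\big(\hat V(p_1,\tilde p,g),\hat V(p_2,\tilde p,g)\big)=\sum_rb_r(\tilde p)w_r(g)h_r .$$

The map $B$ is within $O^*(\eta)$ of the multiplication map $B_0:H_1\otimes H_{R-2}\to H_{R-1}$. The addition formulas for sine and cosine give $B_0$ a right inverse of norm $O^*(1)$. For small $\eta$, so has $B$. In particular, $h_1,\dots,h_R$ form a basis of the $R$-dimensional space $H_{R-1}$.

Let $h=h_1/\|h_1\|$, and choose $X=O^*(1)$ with $BX=h$. By linear independence, $(b_r\otimes w_r)(X)=0$ for $r\ge2$. Choose a unit $p\in H_1$ with $a_1(p)=0$. Then $\hat V(p,X)=0$, while $B_0X=h+O^*(\eta)$. Therefore

$$q(ph)=O^*(\eta). \tag{6}$$

*Step 3: $h$ is within $O^*(\eta)$ of a split form.*

Define maps $H_{R-2}\to H_{R-1}$ by $N_\tau g=\ell_\tau g$ and $\hat N_\tau g=B(\ell_\tau\otimes g)$. Write them as $R\times(R-1)$ matrices in fixed orthonormal bases. By Proposition 1(ii),

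$$\det[N_\tau\mid k]=c_\tau k(\tau)\quad\text{for all }k\in H_{R-1},$$

with $c_\tau\ne0$. Shifts of $t$ act orthogonally on each $H_j$, have determinant one by continuity, and carry $N_0$ to $N_\tau$. Hence $c_\tau=c_0$. Define

$$\hat h(\tau)=\det[\hat N_\tau\mid h]/c_0 .$$

Express the columns in the basis $h_1,\dots,h_R$. Row $r$ of $\hat N_\tau$ becomes $b_r(\ell_\tau)w_r$, and $h$ becomes a multiple of the first coordinate vector. Thus $\hat h(\tau)$ is a constant times $\prod_{r\ge2}b_r(\ell_\tau)$. Each factor belongs to $H_1$ as a function of $\tau$, so $\hat h$ is split.

Now fix $\tau$, and choose a square matrix $P$ such that $N_\tau P$ has orthonormal columns. Proposition 1(ii) gives $\|P\|\le2R$. The number $|\det[N_\tau P\mid k]|$ is the distance from $k$ to the range of $N_\tau$. By Proposition 1(i), this distance is $|k(\tau)|/\sqrt R$. Hence $|c_0\det P|=1/\sqrt R$.

The columns of $[N_\tau P\mid h]$ are unit vectors, and those of $[\hat N_\tau P\mid h]$ differ from them by $O^*(\eta)$. Multilinearity and Hadamard's inequality give

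$$|\hat h(\tau)-h(\tau)|\le\sqrt R\,\big((1+O^*(\eta))^R-1\big)=O^*(\eta).$$

Finally, $\|ph\|\ge1/(2R)$ by Proposition 1(ii). By (6), the form $f=p\hat h/\|p\hat h\|$ has the required properties. ∎

### E. Proof of Lemma 4

Put $u=Uf$. The hypothesis gives

$$f=Gu+O^*(\eta),\qquad u_0z=C(u_1,\dots,u_n)^\top+O^*(\eta). \tag{7}$$

Since $\|f\|=1$, both $\|u\|$ and $1/\|u\|$ are $O^*(1)$. Laguerre's inequality at $t_i$, together with (3), gives

$$-2\delta^5\alpha_i(u)\beta_i(u)\le O^*(\eta).$$

For small $\eta$, it follows that

$$\alpha_i(u)\beta_i(u)\ge-\frac{\omega}{10\nu}\|u\|^2\quad\text{for all }i.$$

The third kind of pair gives $u_j^2\le4u_0^2+\omega\|u\|^2/(10\nu)$. Summing over $j$ yields $u_0^2\ge\|u\|^2/(10\nu)$. Thus $x=u/u_0$ satisfies $\alpha_i(x)\beta_i(x)\ge-\omega$ for all $i$.

The second and third kinds of pairs now give $1-3\omega\le x_j^2\le1+4\omega$. Hence $|x_j-y_j|\le4\omega$, where $y_j=\operatorname{sign}x_j$. A clause violated by $y$ would have $\alpha_i(x)\beta_i(x)\le-1+12\omega<-\omega$. So $y$ satisfies $\varphi$. Since $\|C\|\le\nu^2$, (7) gives

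$$\|z-Cy\|\le4\omega\nu^{5/2}+O^*(\eta)\le1/\nu .\qquad∎$$

### F. Proof of Theorem 1

(a) Put $z=E^\top(W-W_0)$, so $\|z\|\le\nu$. The rank-$R$ kernel $\mathcal L^{-1}W$ agrees with $V((z,0))$ on the entries read by $E^\top$. On the remaining entries, their difference has norm at most $\nu/\Lambda=\eta$. Apply Lemmas 3 and 4.

(b) Lemma 2 gives $W_0+ECy=\mathcal LV(Qf_y)\in\mathcal X_R$.

To obtain rational factors, use standard real root isolation on $f_y$. Replace each zero by an angle within $\xi$ of it that has rational sine and cosine. Let $\tilde f_y$ be the product (5) for these angles. Since $1/|\sin\tau_r|=O^*(1)$, we have $\|\tilde f_y-f_y\|\le\nu^{O(R)}\xi$. Polynomially many bits therefore suffice to ensure

$$\|\tilde f_y-f_y\|\le\delta^5,\qquad\Lambda\|Q(\tilde f_y-f_y)\|\le1/\nu .$$

Set $W_y=\mathcal LV(Q\tilde f_y)$. Lemma 2 and (4) give the claims.

(c) Suppose $\frac1K\sum_kCy^k=Cy^*$, where $y^*$ satisfies $\varphi$. Put

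$$f=f_{y^*}+\frac1K\sum_k(\tilde f_{y^k}-f_{y^k}).$$

Then $f(0)=1$, $\|f-f_{y^*}\|\le\delta^5$, and $Qf=\frac1K\sum_kQ\tilde f_{y^k}$. Since $V$ is affine, the average of the $W_{y^k}$ is $\mathcal LV(Qf)$. Apply Lemma 2. ∎

### G. Proof of Theorem 2

We first build instances that also serve for Theorem 3. Let $\psi$ be a 3-CNF formula, let $K\ge2$ be a power of two, and put $m=K-1$. Introduce new variables $s$ and $y_j,y_j'$ for $j\le m$. Form $\varphi$ as follows.

- For each $j$, include $(s\vee y_j\vee\neg y_j')$ and $(s\vee\neg y_j\vee y_j')$.
- For each clause $(l_1\vee l_2\vee l_3)$ of $\psi$, include $(\neg s\vee l_1\vee e)$ and $(\neg e\vee l_2\vee l_3)$, with a new variable $e$.

Let $C$ compute $(y_j+y_j')_{j\le m}$. Then $Z=\{-2,0,2\}^m$ if $\psi$ is satisfiable, and $Z=\{\pm2\}^m$ otherwise. Every point of $\{\pm2\}^m$ has an explicit satisfying assignment, with $s$ and all the variables $e$ false.

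Take the Sylvester–Hadamard matrix of order $K$, delete its constant column, and multiply by two. Its rows $z_k\in\{\pm2\}^m$ satisfy

$$\sum_kz_k=0,\qquad\sum_kz_kz_k^\top=4K\,I,\qquad\|z_k\|=\varrho:=2\sqrt m .$$

Take $\nu\ge\varrho$. Theorem 1(b) computes factors of kernels $W_k$ within $1/\nu$ of $W_0+Ez_k$. Theorem 1 also gives the following alternatives.

- **Satisfiable case:** both $W_0$ and $\frac1K\sum_kW_k$ lie in $\mathcal X_R$.
- **Unsatisfiable case:** every $W\in\mathcal X_R$ has $\|W-W_0\|\ge\varrho-1/\nu$.

(a) The first claim is the definition of $\sigma^2$. Let $\bar W$ be the sample mean. Exact ACT satisfies $\|\hat W-\bar W\|\le\|W^*-\bar W\|$. Hence $\mathbb E\|\hat W-W^*\|^2\le4\,\mathbb E\|\bar W-W^*\|^2=4\sigma^2/K$.

(b) Take $K=2$ and $\nu=10R^c$. This choice is allowed because $R$ depends only on $\varphi$. Then $|\sigma-2|\le1/\nu$ and $\|W^*-W_0\|\le1/\nu$. In the satisfiable case, $W^*\in\mathcal X_R$. In the other case, every $W\in\mathcal X_R$ satisfies

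$$\frac{\|W-W^*\|^2}{\sigma^2}\ge\Big(\frac{2-2/\nu}{2+1/\nu}\Big)^2\ge1-\frac3\nu\ge1-R^{-c}.$$

(c) Use the instances of (b) with exponent $c+1$. Run the supposed rule, within its polynomial time bound, on uniform samples from $\{W_+,W_-\}$. Accept if it returns rank-$R$ factors with squared error below $(1-R^{-c-1})\sigma^2$. This is an exact rational test.

An unsatisfiable formula is never accepted. For a satisfiable formula, Assumption 1 holds, and Markov's inequality gives acceptance probability at least

$$1-\frac{1-R^{-c}}{1-R^{-c-1}}\ge\tfrac12R^{-c}.$$

Polynomially many repetitions put 3-SAT in RP. ∎

### H. Proof of Theorem 3

The convex conjugate of $F_k$ is $f_k^*+\|\cdot\|^2/(2\lambda)$. By the duality between smoothness and strong convexity, $F_k$ is $\mu_\lambda$-strongly convex and $L_\lambda$-smooth, where

$$\mu_\lambda=\frac{\lambda\mu}{\lambda+\mu},\qquad L_\lambda=\frac{\lambda L}{\lambda+L},\qquad\frac{L_\lambda}{\mu_\lambda}=\kappa .$$

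It is nonnegative and minimized at $W_k$.

(a) Let $W^\circ$ minimize $F$ over all kernels. Then

$$F(W_k)\le F(W^\circ)+\frac{L_\lambda}2\|W_k-W^\circ\|^2\le F(W^\circ)+\kappa F_k(W^\circ).$$

Average over $k$ and use $F(W^\circ)\le\hat F$.

(b) Use the instances of Appendix G. Let $\Pi_k$ be the orthogonal projection onto the line spanned by $Ez_k$, and put

$$f_k(\theta)=\frac\mu2\|\Pi_k(\theta-W_k)\|^2+\frac L2\|(I-\Pi_k)(\theta-W_k)\|^2 .$$

The envelope $F_k$ has the same form, with $\mu_\lambda,L_\lambda$ in place of $\mu,L$. Let $\tilde F$ be the objective obtained by replacing each $W_k$ by $W_0+Ez_k$. Minkowski's inequality gives, at every kernel,

$$\big|\sqrt F-\sqrt{\tilde F}\big|\le\sqrt{L_\lambda/2}\,/\nu .$$

We have $\sum_kz_k=0$ and $\frac1K\sum_k\Pi_k=EE^\top/m$. Expanding the squares gives

$$\tilde F(W_0+\Delta)=\frac{\mu_\lambda}2\Big(\varrho^2+\kappa\|\Delta\|^2-\frac{\kappa-1}m\|E^\top\Delta\|^2\Big).$$

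In the satisfiable case, $\Delta=0$ gives $\hat F\le\mu_\lambda\varrho^2/2+O(1/\nu)$. In the unsatisfiable case, every $W\in\mathcal X_R$ has

$$F(W)\ge\frac{\mu_\lambda\varrho^2}2\Big(1+\kappa-\frac{\kappa-1}{K-1}\Big)-O(1/\nu).$$

The implied constants depend only on $K,\mu,L,\lambda$. For sufficiently large $\nu$, evaluating $F$ at the supposed approximation therefore decides $\psi$. ∎

### I. Proof of Theorem 4

Here $F$ is a positive multiple of $J(W)=\sum_k\pi_k\|\Theta_k-W\|^2$.

(a) Let $W^\circ$ minimize $J$ on the closure of $\mathcal X_R$, with value $J^\circ$. Put $\Delta_k=W_k-\Theta_k$. Using weighted means and variances, define nonnegative numbers by

$$a=\|\bar\Theta-W^\circ\|,\quad b^2=\operatorname{Var}\Theta,\quad c=\|\bar\Delta\|,\quad s^2=\operatorname{Var}\Delta .$$

Then $a^2+b^2=J^\circ$ and $c^2+s^2\le(1+\varepsilon)^2J^\circ$. Comparing $\hat W$ with $W^\circ$ and with the upload nearest to $\bar W$ gives

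$$\|\hat W-\bar W\|\le\min\{a+c,\ b+s\}.$$

Also,

$$J(\hat W)=b^2+\|\hat W-\bar\Theta\|^2\le b^2+(c+\|\hat W-\bar W\|)^2 .$$

If $b\le c$, this is at most $c^2+(2c+s)^2$. Otherwise, it is at most $b^2+(2b+a)^2$. The quadratic form $x^2+(2x+y)^2$ has largest eigenvalue $3+2\sqrt2$, which proves (a).

(b) Apply Theorem 1 to the formula $y_1=y_2$, written as a 3-CNF with repeated literals, and to $C=(1,1)$. Then $Z=\{\pm2\}$. Two equally weighted clients upload the corresponding kernels $W_+$ and $W_-$. Consider the two instances

$$(\Theta_+,\Theta_-)=(W_0+E(2\sqrt2),\ W_0)\quad\text{and}\quad(W_0,\ W_0-E(2\sqrt2)).$$

By Theorem 1(a) and (b), the same uploads satisfy Assumption 3 in both instances when $\nu$ is large. The rule therefore returns the same $\hat W$. In both instances $J^\circ>0$, and one of the kernels $W_0\pm E(2)$ shows that

$$2J^\circ\le(2\sqrt2-2)^2+4=16-8\sqrt2 .$$

If $\|\hat W-W_0\|>\nu$, then $2J(\hat W)>\nu^2$ and we are done. Otherwise, $E^\top(\hat W-W_0)$ is within $1/\nu$ of $2$ or $-2$. By symmetry, assume it is near $-2$. In the first instance,

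$$2J(\hat W)\ge(2\sqrt2+2)^2+4-O(1/\nu)=16+8\sqrt2-O(1/\nu).$$

Since $(16+8\sqrt2)/(16-8\sqrt2)=3+2\sqrt2$, a sufficiently large $\nu$ proves (b). ∎
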